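\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dR}{\delta_{\mathbb{R}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pf}[1]{\smallskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf Limits of the Robust Actuator Security Index:\\ Reliable Links, Hardness, and Approximation}
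\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust security index of Milo\v{s}evi\'{c}, Teixeira, Johansson, and Sandberg is the size of a smallest set of actuators and sensors that supports a perfectly undetectable attack on a given actuator in every realization of a structural model. It is computed by a minimum cut, provided that each actuator drives one state and every link may vanish. This paper determines what remains of this tractability when some links are reliable, that is, known to have nonzero weight.
For real weights, a single reliable link makes it complete for the universal theory of the reals to tell an index of $2$ from an infinite one. It also makes it $\Sigma_2^p$--hard to compare the index with a given budget. Both hardness results hold without reliable links if one actuator drives two states.
For nonnegative weights and one reliable link, we characterize the relevant attack sets by two coupled vertex separators. The index is then NP--hard and can be approximated within $\sqrt2$, which is optimal under the Unique Games Conjecture.
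With a second reliable link, both hardness results for real weights extend to nonnegative weights, with $3$ in place of $2$.
\end{abstract}

\section{Introduction}

An operator with a limited security budget needs to know which actuators of a networked control system are cheap to attack. The security index $\delta$ of~\cite{source} answers this question by counting the components that an attacker must compromise to manipulate an actuator without changing any measurement. However, $\delta$ is NP--hard to compute and depends on the numerical values of the system parameters. For this reason, \cite{source} also introduces a robust index $\delta_r$, which depends only on the graph of the system. It equals the size of a smallest attack set that works in every realization, and one minimum cut computation gives its value.

The exactness of $\delta_r$ rests on a modeling choice: every link is allowed to have weight zero. Indeed, the proof in~\cite{source} defeats each smaller attack set by isolating a single path of the network. Yet an operator often knows that certain links are always present. An example is the link from frequency to rotor angle in the swing equations used in~\cite{source}. We call such links \textit{reliable}. An attacker can count on them too, so an actuator with a very large $\delta_r$ may be attackable with the same two components in every realization that can actually occur.

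It is thus natural to ask whether $\delta_r$ can be refined to use this information while remaining easy to compute. We show that, unless $\mathrm{P}=\mathrm{NP}$, this is impossible already for one reliable link, and we determine how much can be saved by approximation.

\textit{Literature Review.} Security indices originate in static state estimation for power networks~\cite{static}. The static index is NP--hard in general and reduces to a cut problem under additional assumptions~\cite{hendrickx}. A dynamical index was proposed in~\cite{dynamic}, and vertex separators were related to perfectly undetectable attacks in~\cite{weerakkody}. After~\cite{source}, the value of $\delta$ in almost all realizations was characterized by linkings~\cite{gracy}, and an index based on input/output data was shown to be NP--hard~\cite{shinohara}. The hardness results in~\cite{source,hendrickx,shinohara} concern one numerically specified system, for which a proposed attack set can be checked by linear algebra. We are not aware of an earlier hardness result for the index taken over all realizations.

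The distinction between zero, nonzero, and arbitrary entries comes from strong structural controllability~\cite{mayeda,jia}. There it causes no computational difficulty, since a graph coloring test decides whether all realizations are controllable~\cite{jia}.

We use two bodies of work from complexity theory. The first is the theory of the reals~\cite{schaefer}. Working with reciprocals of variables is familiar from~\cite{abrahamsen}, and Liu~\cite{liu} encodes real equations in the coefficients of a transfer function to prove hardness of minimal positive realization. In that problem, the coefficients are part of the input. A structural model contains no numbers, and in our case all link weights but one may vanish, so our main task is to force nonzero constants to appear. The second is the linear 3--cut problem, which was shown to be NP--hard in~\cite{erbacher}. Its $\sqrt2$--approximation and the matching lower bound are due to B\'erczi, Chandrasekaran, Kir\'aly, and Madan~\cite{berczi}. We use these results as they stand, and contribute the reductions in both directions.

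\textit{Contributions.} Firstly, we show that an acyclic structural model with one reliable link can encode any system of polynomial equations (Proposition~\ref{prop:encoding}). For real weights, it is therefore complete for the universal theory of the reals to decide whether the index is $2$ or $+\infty$. Comparing the index with a given budget is $\Sigma_2^p$--hard (Theorem~\ref{thm:hard}). The same holds for nonnegative weights and two reliable links, with $3$ in place of $2$. The construction also shows that the assumption of~\cite{source} on the actuators cannot be relaxed by even one matrix entry (Corollary~\ref{cor:twostate}).

Secondly, we settle the remaining case of nonnegative weights and one reliable link. We characterize the attack sets that work in every realization (Proposition~\ref{prop:twocuts}), and express the index through linear 3--cuts (Theorem~\ref{thm:formula}). It follows that the index is NP--hard and can be approximated within $\sqrt2$, and that this factor is optimal under the Unique Games Conjecture (Theorem~\ref{thm:sqrt}). The characterization also covers a generic plant in which all links but one are subject to outages (Corollary~\ref{cor:outage}). Table~\ref{tab:summary} collects the results.

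\textit{Organization.} Section~\ref{sec:model} defines the indices. Section~\ref{sec:hard} treats the cases that admit no approximation, and Section~\ref{sec:positive} treats nonnegative weights with one reliable link. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Robust Security Indices with Reliable Links}\label{sec:model}

This section recalls the setting of~\cite{source} and adds reliable links to it.

\subsection{Model Setup}

The deviation from normal operation caused by an attack obeys
\begin{equation}\label{eq:system}
\begin{aligned}
x(k+1)&=Ax(k)+Ba_u(k),\qquad x(0)=0,\\
y(k)&=Cx(k)+a_y(k),
\end{aligned}
\end{equation}
where $x(k)\in\R^{n_x}$, and $a_u$ and $a_y$ are the actuator and sensor attacks. Some sensors may be protected, in which case they cannot be attacked.

A \textit{structural model} is a directed graph $\cG_t$ whose nodes are the actuators $\cU$, the states $\cX$, the sensors $\cY$, and a sink $t$. Its edges $(u,x)$, $(x,x')$, and $(x,y)$ mark the entries $B(x,u)$, $A(x',x)$, and $C(y,x)$ that may be nonzero. Each sensor also has an edge to $t$. An edge $(x,x')$ between states is a \textit{link}, and $A(x',x)$ is its \textit{weight}. A set of nodes \textit{separates} one node from another if it meets every directed path from the first to the second. Except in Corollary~\ref{cor:twostate}, we keep~\cite[Assumption~2]{source}.

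\begin{assumption}\label{as:dedicated}
Each actuator drives exactly one state, with a nonzero gain. Different actuators drive different states. Each sensor measures one state.
\end{assumption}

In addition, the model designates some links between distinct states as \textit{reliable}. We denote by $\cR$ the class of real realizations $(A,B,C)$ in which every reliable link has nonzero weight. The other link weights and the sensor gains are arbitrary, and may be zero. We denote by $\cR_+$ the subclass in which $A$, $B$, and $C$ are entrywise nonnegative.

\subsection{Problem Formulation}

Fix an actuator $u_i$, and let $s$ be the state that it drives. An \textit{attack set} is a set $\cS=\cU_a\cup\cY_a$ of actuators and unprotected sensors with $u_i\in\cU_a$. We write $\cX_a$ for the set of states driven by $\cU_a\setminus\{u_i\}$, and put $\cT=\cX_a\cup\cY_a$.

\begin{definition}
An attack set $\cS$ \textit{succeeds} in a realization if some attack supported on $\cS$, whose $u_i$--component is not identically zero, gives $y=0$ in~\eqref{eq:system}. Otherwise, it \textit{fails}. It is \textit{robust} for a class of realizations if it succeeds in each of them.
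\end{definition}

As for the Type~1 attacker of~\cite{source}, the set is fixed in advance, while the attack signal may depend on the realization.

\begin{problem}
Given a structural model and $u_i$, find the smallest size $\dR(u_i)$ of an attack set that is robust for $\cR$, and the smallest size $\delta_+(u_i)$ of one that is robust for $\cR_+$. The value is $+\infty$ if there is no such set.
\end{problem}

The index $\delta_r(u_i)$ is the smallest size of an attack set for which $\cT$ separates $u_i$ from $t$. Such a set succeeds in every realization~\cite[Theorem~2]{source}, so
\[
\delta_+(u_i)\le\dR(u_i)\le\delta_r(u_i).
\]
Without reliable links, the three indices are equal. This is~\cite[Proposition~4]{source}, whose proof can be carried out with nonnegative weights. One reliable link can make the gap arbitrarily large.

\begin{example}
Let $u_1$ drive $s$ and $u_2$ drive $v$. Let the links be $(s,w)$ and $(v,w)$, and let $n_y\geq1$ unprotected sensors measure $w$. Then $\delta_r(u_1)=n_y+1$. If $(v,w)$ is reliable, $u_2$ can always cancel the effect of $u_1$ on $w$, so $\dR(u_1)=\delta_+(u_1)=2$.
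\end{example}

\subsection{Certificates of Failure}

We use the rank condition of~\cite[Proposition~1]{source} in its dual form. Let $\zeta$ denote the unit delay, and let $\R((\zeta))$ be the field of formal Laurent series. A row vector $\lambda$ over this field, indexed by the sensors, determines the row vector $\pi=\lambda C(I-\zeta A)^{-1}$. Equivalently,
\begin{equation}\label{eq:dual}
\pi_x=(\lambda C)_x+\zeta\sum_{x'\in\cX}A(x',x)\,\pi_{x'},\qquad x\in\cX.
\end{equation}

\begin{lemma}\label{lem:dual}
An attack set fails in $(A,B,C)$ if and only if there is a $\lambda$ such that $\lambda$ vanishes on $\cY_a$, $\pi$ vanishes on $\cX_a$, and $\pi_s\ne0$.
\end{lemma}

We call such a pair $(\lambda,\pi)$ a \textit{certificate}. It describes a filter of the measurements that reacts to $u_i$ and to no other compromised component.

\section{Hardness of the Indices}\label{sec:hard}

We now show that real weights with one reliable link, and nonnegative weights with two, leave no room for approximation. The proofs are in Appendix~\ref{app:hard}.

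\subsection{The Theory of the Reals}

The class $\exists\R$ consists of the problems that reduce in polynomial time to deciding an existential sentence about polynomial equations and inequalities over $\R$. It contains NP. The class $\forall\R$ consists of the complements of these problems.

A \textit{basic system} $\Phi$ is a finite list of equations of the forms
\[
\xi_a=1,\qquad \xi_a+\xi_b=\xi_c,\qquad \xi_a\xi_b=\xi_c.
\]
Real solvability of polynomial equations with integer coefficients is $\exists\R$--complete~\cite{schaefer}. By naming intermediate results, the same holds for basic systems. For a set $J$ of indices, $\Phi_J$ denotes $\Phi$ together with the equations $\xi_j=0$, $j\in J$.

We also use the class $\Sigma_2^p$. Deciding whether $\exists b\,\forall b'\,\neg\psi(b,b')$ holds, for a Boolean formula $\psi$ and Boolean vectors $b,b'$, is complete for this class~\cite{stockmeyer}.

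\subsection{Encoding Equations in a Structural Model}

The next result associates actuators with equations. An attack set is robust precisely when the equations that it selects are inconsistent.

\begin{proposition}\label{prop:encoding}
Given a basic system $\Phi$ with at least $\ell\ge0$ variables, one can construct in polynomial time two acyclic structural models with the following properties. In both, the target is $u_1$, and $J=\{j:\bar u_j\in\cS\}$.
\begin{itemize}
\item[(1)] The model $\cM$ has one reliable link, the actuators $u_1,u_2,\bar u_1,\ldots,\bar u_\ell$, and a single sensor, which is protected. An attack set $\cS$ is robust for $\cR$ if and only if $u_2\in\cS$ and $\Phi_J$ has no real solution.
\item[(2)] The model $\cM_+$ has two reliable links, the actuators $u_1,u_2,u_3,\bar u_1,\ldots,\bar u_\ell$, and two sensors, both protected. An attack set $\cS$ is robust for $\cR_+$ if and only if $u_2,u_3\in\cS$ and $\Phi_J$ has no real solution.
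\end{itemize}
\end{proposition}

The idea is as follows. In $\cM$, a certificate requires $u_1$ to be visible and $u_2$ to be invisible. The reliable link leads from the state of $u_2$ to the state of $u_1$, so whatever makes $u_1$ visible must be canceled along other routes from $u_2$. We let one such route pass through the same subnetwork, one step later. Cancellation then ties each term of the impulse response of this subnetwork to the preceding one. Hence, the response must be a nonzero geometric sequence, which a rescaling turns into a sequence of ones. These ones are the constants of our equations. The products come from a series connection inside the subnetwork. In $\cM_+$, the second reliable link supplies the negative signs.

\subsection{Consequences for Computation}

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{as:dedicated}, the following statements hold.
\begin{itemize}
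\item[(1)] Deciding whether $\dR(u_i)\le2$ is $\forall\R$--complete. Hardness holds for acyclic models with one reliable link, two actuators, and one protected sensor, in which $\dR(u_i)\in\{2,+\infty\}$.
\item[(2)] Deciding whether $\delta_+(u_i)\le3$ is $\forall\R$--complete. Hardness holds for acyclic models with two reliable links, three actuators, and two protected sensors, in which $\delta_+(u_i)\in\{3,+\infty\}$.
\item[(3)] If the budget $\kappa$ is part of the input, it is $\Sigma_2^p$--hard to decide whether $\dR(u_i)\le\kappa$ in acyclic models with one reliable link. The same holds for $\delta_+(u_i)\le\kappa$ with two reliable links.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:hard} has three consequences. Firstly, no finite approximation factor is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Secondly, robustness has no efficiently checkable witness, such as a separator, unless $\mathrm{NP}=\mathrm{coNP}$. Its failure has no such witness, such as a path, unless $\mathrm{NP}=\exists\R$. Thirdly, deciding whether $\delta(u_i)\le\kappa$ in a given rational realization is in NP, by the rank test of~\cite{source}. Thus, unless the polynomial hierarchy collapses, one reliable link makes the robust index harder than the index it was designed to replace.

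The difficulty is not caused by protected sensors.

\begin{corollary}\label{cor:unprotected}
Consider acyclic models with one reliable link, two actuators, and $n_y\ge2$ sensors, none of them protected. It is $\forall\R$--hard to distinguish $\dR(u_i)=2$ from $\dR(u_i)=n_y+1$, even when $\delta_r(u_i)=n_y+1$.
\end{corollary}

So, unless $\mathrm{P}=\mathrm{NP}$, no upper bound on $\dR$ computable in polynomial time is guaranteed to improve on $\delta_r$ at all, even when the true value is $2$. The same obstacle appears if Assumption~\ref{as:dedicated} is weakened instead.

\begin{corollary}\label{cor:twostate}
The hardness claims for $\dR$ in Theorem~\ref{thm:hard} also hold with no reliable link, if a single actuator drives two states with nonzero gains. The matrix $B$ still has full column rank in every realization.
\end{corollary}

\section{Nonnegative Weights and One Reliable Link}\label{sec:positive}

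Throughout this section, Assumption~\ref{as:dedicated} holds and $(v,w)$ is the only reliable link. We show that $\delta_+$ then retains a description by cuts. The proofs are in Appendix~\ref{app:positive}.

\subsection{Linear 3--Cut Problem}

Consider a directed graph with an ordered triple of terminals $(t_1,t_2,t_3)$. A \textit{linear cut} is a set of non-terminal nodes that separates $t_1$ from $t_2$, $t_1$ from $t_3$, and $t_2$ from $t_3$. In the weighted problem, the nodes have nonnegative weights, and a linear cut of least weight is sought. In the unweighted problem, some non-terminals are declared \textit{removable}, and a smallest linear cut consisting of removable nodes is sought.

The edge version of the problem is NP--hard~\cite[Proposition~6]{erbacher}. Subdividing each edge by a removable node shows that the unweighted problem is NP--hard as well.

\begin{lemma}\label{lem:berczi}
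\cite{berczi} The weighted problem has a polynomial time $\sqrt2$--approximation algorithm. Under the Unique Games Conjecture, approximation within $\sqrt2-\varepsilon$ is NP--hard for every fixed $\varepsilon>0$.
\end{lemma}

\subsection{Characterization of Robust Attack Sets}

\begin{proposition}\label{prop:twocuts}
An attack set is robust for $\cR_+$ if and only if $\cT$ separates $u_i$ from $t$, or the following three conditions hold:
\begin{itemize}
\item[(C1)] $v\in\cX_a$;
\item[(C2)] $\cT\cup\{w\}$ separates $u_i$ from $t$;
\item[(C3)] there is a node $c\in(\cX\cup\cY)\setminus\{v\}$ such that $(\cT\setminus\{v\})\cup\{c\}$ separates $v$ from $t$.
\end{itemize}
\end{proposition}

Hence, the reliable link offers exactly one new strategy. The attacker lets the effect of $u_i$ escape through $w$, and uses the actuator at $v$ to cancel it at a bottleneck $c$. Neither $w$ nor $c$ has to be compromised. The same characterization applies to weights of either sign when outages are the only source of variation.

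\begin{corollary}\label{cor:outage}
Fix a nominal real realization, and consider the class obtained from it by setting the weights of any set of links other than $(v,w)$ to zero. For all nominal realizations outside a proper algebraic set, the attack sets that are robust for this class are exactly those that are robust for $\cR_+$.
\end{corollary}

\subsection{Computation and Approximation}

For each $c\in(\cX\cup\cY)\setminus\{v\}$, we construct a graph $\cG^c$ from $\cG_t$ in three steps.
\begin{itemize}
\item[(1)] Delete the actuators other than $u_i$, all edges entering $v$ or $w$, and all edges leaving $c$.
\item[(2)] Add a node $r$ and the edges $(c,r)$, $(r,v)$, and $(r,w)$.
\item[(3)] Declare removable the unprotected sensors and the states driven by $\cU\setminus\{u_i\}$, except for $v$, $w$, and $c$.
\end{itemize}
Let $\tau_c$ be the optimal value of the unweighted problem in $\cG^c$ with terminals $(u_i,r,t)$, and let $\tau_c=+\infty$ if that problem is infeasible.

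\begin{theorem}\label{thm:formula}
If $v$ is driven by an actuator other than $u_i$, then
\begin{equation}\label{eq:formula}
\delta_+(u_i)=\min\Big\{\delta_r(u_i),\ 2+\min_c\tau_c\Big\}.
\end{equation}
Otherwise, $\delta_+(u_i)=\delta_r(u_i)$.
\end{theorem}

Conversely, every instance of the unweighted problem can be embedded in a model with one reliable link. This gives matching upper and lower bounds.

\begin{theorem}\label{thm:sqrt}
For models with one reliable link:
\begin{itemize}
\item[(1)] Deciding whether $\delta_+(u_i)\le\kappa$ is NP--complete.
\item[(2)] In polynomial time, one can either determine that $\delta_+(u_i)=+\infty$, or find an attack set that is robust for $\cR_+$ and has size at most $\sqrt2\,\delta_+(u_i)$.
\item[(3)] Under the Unique Games Conjecture, the task in~(2) becomes NP--hard if $\sqrt2$ is replaced by $\sqrt2-\varepsilon$, for any fixed $\varepsilon>0$.
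\end{itemize}
\end{theorem}

\begin{remark}
Theorems~\ref{thm:hard}--\ref{thm:sqrt} remain true if the reliable links are known to have weight exactly $1$. Whenever the proofs exhibit a realization in which an attack set fails, these links have weight~$1$.
\end{remark}

\section{Illustrative Example}\label{sec:example}

Without reliable links, an attack set that is not robust already fails in a realization with weights $0$ and $1$. The following example shows, without any complexity assumption, that no test of this kind survives for $\dR$.

Take $\ell=0$ and the basic system
\[
\xi_1=1,\qquad \xi_1+\xi_1=\xi_2,\qquad \xi_3\xi_3=\xi_2,
\]
and let $\cM$ be the model of Proposition~\ref{prop:encoding}. The system has a real solution, so $\dR(u_1)=+\infty$. On the other hand, the proof of the proposition turns a realization in which $\{u_1,u_2\}$ fails into a solution over the field generated by the link weights. Since $\sqrt2$ is irrational, $\{u_1,u_2\}$ succeeds in \emph{every} realization in $\cR$ with rational link weights.

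In this model, the reliable link leads from the state of $u_2$ to the state of $u_1$, and there is only one sensor. Taking this sensor as $c$ in Proposition~\ref{prop:twocuts} gives $\delta_+(u_1)=2$. Thus, the gap between $\delta_+$ and $\dR$ can be infinite as well.

\section{Conclusion and Future Work}\label{sec:conclusion}

\begin{table}[t]
\caption{Complexity of the indices under Assumption~\ref{as:dedicated}.}
\label{tab:summary}
\centering
\begin{tabular}{cll}
\toprule
Reliable links & Real weights & Nonnegative weights\\
\midrule
$0$ & Minimum cut~\cite{source} & Minimum cut~\cite{source}\\
$1$ & $2$ vs.\ $+\infty$ is $\forall\R$--hard & NP--hard, factor $\sqrt2$\,$^{*}$\\
$\ge2$ & $2$ vs.\ $+\infty$ is $\forall\R$--hard & $3$ vs.\ $+\infty$ is $\forall\R$--hard\\
\bottomrule
\multicolumn{3}{l}{$^{*}$Optimal under the Unique Games Conjecture.}
\end{tabular}
\end{table}

We examined how far the minimum cut formula for the robust security index can be extended. Unless $\mathrm{P}=\mathrm{NP}$, exact polynomial time computation is lost as soon as one link is reliable or one actuator drives two states. Table~\ref{tab:summary} covers every number of reliable links, since adding an isolated reliable link changes no index. Among the cases with a reliable link, only nonnegative weights with a single such link allow a finite approximation factor.

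Two questions remain open. Firstly, the instances in Theorem~\ref{thm:hard} are directed, have no self-loops, and rely on exact cancellations. We do not know whether the theorem holds for symmetric matrices $A$, or when every diagonal entry is free. Secondly, Corollary~\ref{cor:outage} treats outages of a generic plant only for one reliable link. It would be useful to know how the best approximation factor in that setting grows with the number of reliable links.

\appendix

\subsection{Proof of Section~\ref{sec:model}}

\pf{Lemma~\ref{lem:dual}}
Identify a signal $a$ with the series $\sum_{k\ge0}a(k)\zeta^k$. Then~\eqref{eq:system} reads
\[
y=\zeta C(I-\zeta A)^{-1}Ba_u+a_y.
\]
Each component in $\cS$ corresponds to a column of this linear map. A linear relation among the columns over $\R((\zeta))$ becomes an attack signal after multiplication by a large power of $\zeta$. Hence, $\cS$ succeeds if and only if the column of $u_i$ lies in the span of the other columns of $\cS$. It lies outside this span if and only if some $\lambda$ annihilates the other columns but not that one.

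The product of $\lambda$ with the column of a sensor $y$ is $\lambda_y$. Its product with the column of an actuator $u$ is $\zeta\pi B(:,u)$. By Assumption~\ref{as:dedicated}, this is a nonzero multiple of $\pi_x$, where $x$ is the state driven by $u$. \done

\subsection{Proofs of Section~\ref{sec:hard}}\label{app:hard}

We first rewrite a basic system as a condition on the product of two polynomials. A polynomial is \textit{supported on} a set if all its exponents belong to that set.

\begin{lemma}\label{lem:product}
Given $\Phi$ and $\ell$, one can construct in polynomial time a polynomially bounded even integer $N\geq2$, sets $K_P,K_Q,K$ of even integers in $[0,N]$ with $K_P+K_Q\subseteq[0,N]$, and distinct even integers $k_1,\ldots,k_\ell\in[0,N]\setminus K$, with the following property.

For $J\subseteq\{1,\ldots,\ell\}$, put $K_J=K\cup\{k_j:j\in J\}$. Call $(P,Q)$ a \textit{$J$--pair} if $P$ and $Q$ are polynomials in $\zeta$ supported on $K_P$ and $K_Q$, and the coefficient of $\zeta^k$ in $PQ$ equals $1$ for every $k\in K_J$. Then:
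\begin{itemize}
\item[(i)] If $\Phi_J$ has a real solution, there is a $J$--pair with nonnegative coefficients.
\item[(ii)] If there is a $J$--pair with coefficients in a subfield of $\R$, then $\Phi_J$ has a solution in that subfield.
\end{itemize}
\end{lemma}

\pf{Lemma~\ref{lem:product}}
\textit{Step 1: Positive unknowns.} Introduce an unknown $M$ and substitute $\xi_a=\theta_a-M$. Let $\theta_0$ stand for the constant $1$. The three kinds of equations become
\begin{gather*}
M+\theta_0=\theta_a,\qquad \theta_a+\theta_b=\theta_c+M,\\
\theta_a\theta_b+M\cdot M+M=M\theta_a+M\theta_b+\theta_c.
\end{gather*}
Add an unknown $M'$ and the equation $M+\theta_0=M'$. For $j\le\ell$, the equation $\xi_j=0$ becomes $\theta_j+\theta_0=M'$, which we call the $j$th \textit{optional} equation.

Next, introduce unknowns for all products and partial sums, using a common unknown for the totals of the two sides of an equation. Each equation now has the form $\theta+\theta'=\theta''$ or $\theta\theta'=\theta''$, and each factor is $M$ or one of the $\theta_a$ with $a\geq1$. If $\Phi_J$ has a real solution, a large $M$ makes all unknowns positive and all factors greater than $1$.

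\textit{Step 2: Ratios.} Regard $\theta_0$ as an unknown. Replace each equation $\theta+\theta'=\theta''$ by $\theta/\theta''+\theta'/\theta''=1$. Replace each equation $\theta\theta'=\theta''$ by
\[
\frac{\theta_0}{\theta}+\frac{\sigma}{\theta}=1,\qquad \frac{\theta'}{\theta''}+\frac{\sigma}{\theta}=1,
\]
with a new unknown $\sigma$. The positive solution from Step~1 extends by $\sigma=\theta-1>0$. Conversely, the new equations are invariant under a common scaling of all unknowns. A solution in nonzero elements of a subfield can therefore be scaled so that $\theta_0=1$, and it then satisfies the equations of Step~1.

Number the new equations $1,\ldots,m$, starting with the $\ell$ optional ones, and rename the unknowns $\theta_{m+1},\ldots,\theta_n$. Equation $e$ has the form
\begin{equation}\label{eq:ratio}
\frac{\theta_{f_1(e)}}{\theta_{f_2(e)}}+\frac{\theta_{f_3(e)}}{\theta_{f_4(e)}}=1.
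\end{equation}
Consider the equations with $e\in J$ or $e>\ell$. We have shown that they have a positive solution if $\Phi_J$ has a real solution. We have also shown that any solution of them in nonzero elements of a subfield gives a solution of $\Phi_J$ in that subfield.

\textit{Step 3: Coefficients.} We space the exponents as in Kronecker substitution. Put $\eta=\zeta^2$, $\Delta=2n+1$, and $N=2\Delta n^2$. Let $K_P$ and $K_Q$ be the sets of exponents of $\zeta$ in
\begin{align*}
P&=\sum_{e=1}^n\eta^{\Delta(e-1)}\,(p_e+p'_e\eta^e),\\
Q&=\sum_{f=1}^n\eta^{\Delta n(f-1)}\,(q_f+q'_f\eta^f).
\end{align*}
The pair $(e,f)$ contributes to $PQ$ the polynomial
\[
p_eq_f+p'_eq_f\,\eta^e+p_eq'_f\,\eta^f+p'_eq'_f\,\eta^{e+f},
\]
multiplied by $\eta^{\Delta(e-1+n(f-1))}$. Since $e+f<\Delta$, different pairs contribute to different exponents, all at most $N$ as exponents of $\zeta$. For $e\ne f$, each of the four products is thus a coefficient of $PQ$. For $e=f$, both $p_eq_e$ and $p_eq'_e+p'_eq_e$ are coefficients.

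For $e\le m$, let $k_e$ be the exponent of $\zeta$ whose coefficient is $p_eq'_e+p'_eq_e$. Let $K$ consist of $k_{\ell+1},\ldots,k_m$ and the exponents of the coefficients
\begin{equation}\label{eq:copies}
p_fq_f,\quad p_eq_{f_1(e)},\quad p_{f_2(e)}q'_e,\quad p'_eq_{f_3(e)},\quad p_{f_4(e)}q_e
\end{equation}
for all $f>m$ and $e\le m$. Write $\theta_f=p_f$ for $f>m$. All the products in~\eqref{eq:copies} equal $1$ if and only if $\theta_f\ne0$, $q_f=1/\theta_f$, and
\[
p_e=\theta_{f_1(e)},\quad q'_e=\frac1{\theta_{f_2(e)}},\quad p'_e=\theta_{f_3(e)},\quad q_e=\frac1{\theta_{f_4(e)}}.
\]
In that case, the coefficient of $\zeta^{k_e}$ is the left side of~\eqref{eq:ratio}. The coefficients $p'_f,q'_f$ with $f>m$ are unconstrained and can be set to zero. Claims (i) and (ii) now follow from Step~2. \done

\pf{Proposition~\ref{prop:encoding}}
\textit{Statement 1.} A \textit{line} of length $k$ is a directed path of $k$ links whose inner states are new. Its \textit{gain} is the product of its weights. The model $\cM$ has five main states $v,s,h,g,o$, joined by the following lines.
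\begin{center}
\begin{tabular}{cclc}
\toprule
From & To & Length & Gain\\
\midrule
$v$ & $s$ & $1$ (the reliable link) & $\gamma\ne0$\\
$s$ & $h$ & $1$ & $\alpha$\\
$s$ & $o$ & $5$ & $\mu$\\
$v$ & $h$ & $3$ & $\beta$\\
$v$ & $o$ & $N+7$ & $\nu$\\
$h$ & $g$ & $k+2$, for each $k\in K_P$ & $P_k$\\
$g$ & $o$ & $k+2$, for each $k\in K_Q$ & $Q_k$\\
$h$ & $o$ & $k+4$, for each $k\in\{0,\ldots,N\}\setminus K$ & $Z_k$\\
\bottomrule
\end{tabular}
\end{center}
The actuator $u_1$ drives $s$, and $u_2$ drives $v$. The actuator $\bar u_j$ drives the first inner state $d_j$ of the line with gain $Z_{k_j}$. The protected sensor measures $o$. This model is acyclic, satisfies Assumption~\ref{as:dedicated}, and has $O(N^2)$ states.

Let $P$, $Q$, and $Z$ be the polynomials in $\zeta$ with coefficients $P_k$, $Q_k$, and $Z_k$, and put
\[
H=PQ+Z=\sum_{k=0}^NH_k\zeta^k.
\]
By~\eqref{eq:dual}, $\pi_g=\zeta^2Q\pi_o$ and $\pi_h=\zeta^4H\pi_o$. Therefore,
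\begin{align}
\pi_s&=\zeta^5(\alpha H+\mu)\,\pi_o,\label{eq:pis}\\
\pi_v&=\zeta^6\big[\gamma(\alpha H+\mu)+\beta\zeta H+\nu\zeta^{N+1}\big]\pi_o.\label{eq:piv}
\end{align}
When we prescribe the gain of a line below, we put it on the last link and give the other links weight $1$. Actuator and sensor gains are then set to $1$.

\textit{Case 1: $u_2\notin\cS$.} Take $\gamma=\mu=1$, all other line gains zero, and $\pi_o=1$. Then $\pi_s\ne0$ and every $\pi_{d_j}$ vanishes, so $\cS$ fails by Lemma~\ref{lem:dual}.

\textit{Case 2: $\Phi_J$ has a real solution.} Take a nonnegative $J$--pair $(P,Q)$. Since all elements of $K_J$ are even, the polynomial
\[
Z=\sum_{k=0}^N(-\zeta)^k-PQ
\]
has no term with exponent in $K_J$. It can thus be realized by the lines from $h$ to $o$, and $\pi_{d_j}=0$ for $j\in J$. Since $N$ is even, $(1+\zeta)H=1+\zeta^{N+1}$. Choose
\[
\alpha=\beta=\gamma=1,\qquad \mu=\nu=-1,\qquad \pi_o=1.
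\]
Then $\pi_v=0$ by~\eqref{eq:piv}, and $\pi_s=\zeta^5(H-1)\ne0$ by~\eqref{eq:pis}. Hence, $\cS$ fails.

\textit{Case 3: $u_2\in\cS$, and $\cS$ fails in some realization in $\cR$.} We show that $\Phi_J$ is solvable. A certificate has $\pi_s\ne0$ and $\pi_v=0$. Thus, $\pi_o\ne0$ and
\begin{equation}\label{eq:shift}
\gamma(\alpha H+\mu)=-\beta\zeta H-\nu\zeta^{N+1}\ne0.
\end{equation}
Comparing coefficients gives
\begin{equation}\label{eq:recursion}
\gamma\alpha H_k=-\beta H_{k-1},\qquad 1\le k\le N.
\end{equation}
The left side of~\eqref{eq:shift} has degree at most $N$, and the right side has no constant term. As their common value is nonzero, both sides of~\eqref{eq:recursion} are nonzero for some $k$. Consequently, $\alpha\beta\ne0$ and
\[
H_k=H_0\rho^k\quad(0\le k\le N),
\]
where $\rho=-\beta/(\gamma\alpha)\ne0$ and $H_0\ne0$.

For $j\in J$, the conditions $\pi_{d_j}=0$ and $\pi_o\ne0$ give $Z_{k_j}=0$. Therefore, $H_k$ is the coefficient of $\zeta^k$ in $PQ$ for every $k\in K_J$. It follows that
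\[
\big(P(\zeta/\rho)/H_0,\ Q(\zeta/\rho)\big)
\]
is a $J$--pair. By Lemma~\ref{lem:product}, $\Phi_J$ has a solution in the field generated by the link weights. Together, the three cases prove Statement~1.

\textit{Statement 2.} To obtain $\cM_+$ from $\cM$, add a state $o'$ measured by a second protected sensor, and a state $v'$ driven by $u_3$. Add the reliable link $(v',o')$ and the ordinary link $(v',o)$. Finally, for each line of $\cM$ that ends at $o$, add a link from its last inner state to $o'$. Each of these lines has an inner state, and the model remains acyclic.

Suppose that $u_2\notin\cS$ or that $\Phi_J$ has a real solution. In the realizations of Cases~1 and~2, negative weights occur only on links entering $o$. Replace each negative weight $-\omega$ on a link $(x,o)$ by weight $0$ on $(x,o)$ and weight $\omega$ on $(x,o')$. Give both links leaving $v'$ weight $1$, and the remaining new links weight $0$. With $\pi_o=1$ and $\pi_{o'}=-1$, the values of $\pi$ on the states of $\cM$ are unchanged, and $\pi_{v'}=0$. So $\cS$ fails in a realization in $\cR_+$.

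Suppose next that $u_3\notin\cS$. Give weight $1$ to the reliable links and to the links of the line from $s$ to $o$. Do the same for the line from $v$ to $o$, but with its last link replaced by the link to $o'$. Set all other link weights to zero. Then $\pi_s=\zeta^5\pi_o$, $\pi_v=\zeta^6\pi_o+\zeta^{N+7}\pi_{o'}$, and every $\pi_{d_j}$ vanishes. The choice $\pi_o=\zeta^{N+1}$, $\pi_{o'}=-1$ gives a certificate.

Finally, suppose that $u_2,u_3\in\cS$ and that $\cS$ fails in some realization in $\cR_+$. Since $(v',o')$ is reliable, $\pi_{v'}=0$ implies $\pi_{o'}=-\chi\pi_o$ for the real constant $\chi=A(o,v')/A(o',v')$. Hence, on the states of $\cM$ other than $o$, equation~\eqref{eq:dual} is that of $\cM$ with each weight $A(o,x)$ replaced by $A(o,x)-\chi A(o',x)$. The argument of Case~3 applies, and $\Phi_J$ has a real solution. \done

\pf{Theorem~\ref{thm:hard}}
\textit{Membership.} Fix an attack set and a realization. After removing the coordinates that must vanish in a certificate, \eqref{eq:dual} is a system of $n_x$ homogeneous linear equations in $(\lambda,\pi)$. Its coefficients have degree at most $1$ in $\zeta$. By Cramer's rule, its solution space has a basis of polynomial vectors of degree at most $n_x$. If a certificate exists, one of these vectors has $\pi_s\ne0$.

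Failure in some realization in $\cR$ or $\cR_+$ is therefore expressed by an existential sentence of polynomial size. Its variables are the entries of $A,B,C$ and the coefficients of $\lambda$ and $\pi$. The index exceeds $2$ (or $3$) if and only if this sentence holds for each of the polynomially many attack sets of at most that size. The conjunction of these sentences, on disjoint variables, is again existential. Both decision problems are thus in $\forall\R$.

\textit{Hardness in Statements 1 and 2.} Apply Proposition~\ref{prop:encoding} with $\ell=0$. If $\Phi$ has no real solution, then $\dR(u_1)=2$ in $\cM$ and $\delta_+(u_1)=3$ in $\cM_+$. Otherwise, both values are $+\infty$.

\textit{Statement 3.} Consider a sentence $\exists b\,\forall b'\,\neg\psi(b,b')$ with $b\in\{0,1\}^n$. Introduce further Boolean variables $\hat b_1,\ldots,\hat b_n$, and let
\[
\Psi=\bigvee_{j=1}^n(b_j\wedge\hat b_j)\ \vee\ \Big(\psi(b,b')\wedge\bigwedge_{j=1}^n(b_j\vee\hat b_j)\Big).
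\]
Write $\Psi$ with conjunctions and negations, and introduce a variable for each gate. The condition $\Psi=1$ is then a basic system $\Phi$. Namely, $\xi\cdot\xi=\xi$ makes a variable Boolean, a conjunction is a product, and a variable and its negation sum to a variable that equals $1$. List $b_1,\hat b_1,\ldots,b_n,\hat b_n$ first, and take $\ell=2n$.

Let $|J|\le n$. If $J$ selects neither variable of some pair $b_j,\hat b_j$, then setting both to $1$ shows that $\Phi_J$ is solvable. Otherwise, $J$ sets exactly one variable of each pair to zero, and $\Psi=1$ forces the other to be $1$. This fixes a vector $b$, and every $b\in\{0,1\}^n$ arises from one such $J$. In this case, $\Phi_J$ is unsolvable if and only if $\forall b'\,\neg\psi(b,b')$.

By Proposition~\ref{prop:encoding}, the sentence is true if and only if $\dR(u_1)\le n+2$ in $\cM$. It is also true if and only if $\delta_+(u_1)\le n+3$ in $\cM_+$. \done

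\pf{Corollary~\ref{cor:unprotected}}
Take $\cM$ with $\ell=0$, and replace its sensor by $n_y$ unprotected sensors that measure $o$. An attack set containing all of them is robust. If some sensor is not attacked, it can be used to give $\pi_o$ any value, so Cases~1--3 above apply unchanged. Thus, $\dR(u_1)=2$ if $\Phi$ is unsolvable, and $\dR(u_1)=n_y+1$ otherwise. No path from $u_1$ visits $v$, so $\delta_r(u_1)=n_y+1$. \done

\pf{Corollary~\ref{cor:twostate}}
In $\cM$, identify the first inner states of the lines from $v$ to $h$ and from $v$ to $o$, and call the resulting state $s'$. Delete $v$, and let $u_2$ drive $s$ and $s'$. No reliable link remains, and $B$ has full column rank. By the proof of Lemma~\ref{lem:dual}, the condition $\pi_v=0$ is replaced by
\[
B(s,u_2)\pi_s+B(s',u_2)\pi_{s'}=0.
\]
After multiplication by $\zeta$, the left side is the expression in~\eqref{eq:piv}. Here $\gamma=B(s,u_2)\ne0$, while $\beta$ and $\nu$ are $B(s',u_2)$ times the gains of the two lines leaving $s'$. Cases~1--3, and hence the reductions in Theorem~\ref{thm:hard}, apply unchanged. \done

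\subsection{Proofs of Section~\ref{sec:positive}}\label{app:positive}

\pf{Proposition~\ref{prop:twocuts}}
If $\cT$ separates $u_i$ from $t$, the attack set is robust by~\cite[Theorem~2]{source}. We therefore assume that some path from $u_i$ to $t$ avoids $\cT$, and show that robustness is equivalent to (C1)--(C3).

($\Leftarrow$) By our assumption and (C2), $w\notin\cT$. Suppose that $(\lambda,\pi)$ is a certificate for a realization in $\cR_+$. Put $\pi_y=\lambda_y$ for each sensor $y$, so that $\pi$ vanishes on $\cT$. Assign the value $\zeta A(x',x)$ to each link $(x,x')$, and the value $C(y,x)$ to each edge $(x,y)$. The value of a walk is the product of the values of its edges. Call a walk \textit{open} if all its nodes after the first lie outside $\cT$.

Iterating~\eqref{eq:dual} and omitting the nodes of $\cT$ shows that $\pi_x$ is the sum, over all open walks from $x$ to a sensor $y$, of the value of the walk times $\pi_y$. The iteration converges in $\R((\zeta))$, because each link contributes a factor $\zeta$.

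Let $\Gamma(x,x')$ be the total value of the open walks from $x$ to $x'$ that visit $x'$ only at the end, with $\Gamma(x,x)=1$. If all open walks from $x$ to the sensors visit $x'$, then splitting them at the first visit gives $\pi_x=\Gamma(x,x')\pi_{x'}$.

By (C2), all open walks from $s$ to the sensors visit $w$. By (C3), all those from $v$ visit $c$. All those from $w$ also visit $c$, since they can be prefixed by $(v,w)$ and $c\ne v$. Hence,
\[
\pi_s=\Gamma(s,w)\Gamma(w,c)\pi_c,\qquad \pi_v=\Gamma(v,c)\pi_c.
\]
Since $\pi_s\ne0$, we have $\pi_c\ne0$ and $\Gamma(w,c)\ne0$. So some walk counted in $\Gamma(w,c)$ has nonzero value. Prefixing it by the reliable link gives a walk of nonzero value counted in $\Gamma(v,c)$. By nonnegativity, $\Gamma(v,c)\ne0$. Thus $\pi_v\ne0$, which contradicts (C1).

($\Rightarrow$) To \textit{switch on} a set of links means to give weight $1$ to these links and to $(v,w)$, and weight $0$ to all other links. Actuator and sensor gains are set to $1$.

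Let $\Pi$ be any simple path from $u_i$ to $t$ that avoids $\cT$. Switch on its links, and let $\lambda$ be the unit vector of its sensor. Then $\pi_s\ne0$ by nonnegativity. Moreover, $\pi_x$ can be nonzero only if $x$ lies on $\Pi$, or if $x=v$ and $w$ lies on $\Pi$. Since the attack set is robust, $(\lambda,\pi)$ is not a certificate. Hence, $v\in\cX_a$ and $w$ lies on $\Pi$. As $\Pi$ was arbitrary, (C1) and (C2) hold.

Put $\cD=\cT\setminus\{v\}$, and note that $s\neq v$. Apply Menger's theorem to the paths from $\{s,v\}$ to $\cY$ that avoid $\cD$. Either one node $c$ meets all of them, or two of them are node-disjoint. In the first case, $c$ lies on $\Pi$. So $c\ne v$, and (C3) holds.

In the second case, let $\Pi_1$ lead from $s$ to a sensor $y_1$, and let $\Pi_2$ be a disjoint path from $v$ to a sensor $y_2$, both simple. Switch on their links, and let $\lambda$ be supported on $\{y_1,y_2\}$. Then $\pi$ vanishes outside the two paths, and in particular on $\cX_a\setminus\{v\}$. Since $v$ is not on $\Pi_1$ and, by (C2), $w$ is on $\Pi_1$, we have
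\[
\pi_s=m_0\lambda_{y_1},\qquad \pi_v=m_1\lambda_{y_1}+m_2\lambda_{y_2},
\]
where $m_0,m_1,m_2$ are nonzero monomials in $\zeta$. The choice $\lambda_{y_1}=1$, $\lambda_{y_2}=-m_1/m_2$ gives a certificate. This contradicts robustness, so the second case cannot occur. \done

\pf{Corollary~\ref{cor:outage}}
We may assume that all nominal entries allowed by the model are nonzero. Repeat the preceding proof, with the nominal values in place of $1$ when switching on links and setting gains. Nonnegativity was used twice, for $\Gamma(v,c)$ and for $\pi_s$. Each time, it showed that a sum over walks with at least one nonzero term is nonzero.

In either sum, consider the shortest walks that use only links not set to zero. They are simple paths, and they are the only walks contributing to the corresponding power of $\zeta$. The coefficient of this power is thus a nonempty sum of distinct monomials in the nominal entries. Over all attack sets, outages, and end nodes, only finitely many such polynomials arise. The proof applies outside the union of their zero sets. \done

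\pf{Theorem~\ref{thm:formula}}
If $v$ is not driven by an actuator other than $u_i$, then (C1) never holds, and Proposition~\ref{prop:twocuts} gives $\delta_+(u_i)=\delta_r(u_i)$. Otherwise, we prove the two inequalities in~\eqref{eq:formula}.

($\le$) We know that $\delta_+(u_i)\le\delta_r(u_i)$. Let $\cD$ be a linear cut of removable nodes in $\cG^c$. There is an attack set of size $|\cD|+2$ with $\cT=\cD\cup\{v\}$, and it satisfies (C1).

Suppose that a path from $u_i$ to $t$ in $\cG_t$ avoids $\cT\cup\{w\}$. If it avoids $c$, it is also a path in $\cG^c$. If it visits $c$, its part up to the first such visit extends to $r$ in $\cG^c$. Both alternatives contradict the choice of $\cD$, so (C2) holds.

Suppose that a path from $v$ to $t$ in $\cG_t$ avoids $\cD\cup\{c\}$. Take its part from the last visit to $\{v,w\}$ onward, and prefix it by $r$. This is a path from $r$ to $t$ in $\cG^c$ that avoids $\cD$, again a contradiction. So (C3) holds, and the attack set is robust.

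($\ge$) Let $\cS$ be robust for $\cR_+$ with $|\cS|<\delta_r(u_i)$. Then a simple path $\Pi$ from $u_i$ to $t$ avoids $\cT$, and (C1)--(C3) hold for some $c$. Put $\cD=\cT\setminus\{v\}$, so that $|\cD|=|\cS|-2$. By (C2), $w$ lies on $\Pi$. Applying (C3) to the link $(v,w)$ followed by the rest of $\Pi$ shows that $c$ lies on $\Pi$, at or after $w$. In particular, $w,c\notin\cD$, so all nodes of $\cD$ are removable.

It remains to exclude three kinds of simple paths in $\cG^c$ that avoid $\cD$. Recall that $v$ and $w$ can be entered only from $r$, and that the only edge leaving $c$ goes to $r$.
\begin{itemize}
\item A path from $u_i$ to $r$ reaches $c$ without visiting $v$ or $w$. So $c\ne w$, and continuing from $c$ along $\Pi$ contradicts (C2).
\item A path from $u_i$ to $t$ cannot visit $r$, by the previous item. It therefore avoids $v$ and $w$, which contradicts (C2).
\item A simple path from $r$ to $t$ cannot visit $c$. Remove $r$, and prefix $v$ if the remaining path starts at $w$. The result contradicts (C3).
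\end{itemize}
Thus, $\cD$ is a linear cut, and $|\cS|\ge2+\tau_c$. \done

\pf{Theorem~\ref{thm:sqrt}}
\textit{Statement 1.} The conditions of Proposition~\ref{prop:twocuts} can be checked in polynomial time, so the problem is in NP.

For hardness, take an unweighted linear 3--cut instance with terminals $(s,r,o)$ and optimal value $\tau$. Regard its nodes as states and its edges as links. Give each removable node its own actuator, and let $u_1$ drive $s$. Add states $v,w,g$, an actuator $u_2$ that drives $v$, and the links
\[
(s,w),\quad(v,w),\quad(w,g),\quad(v,r),\quad(r,g),
\]
of which only $(v,w)$ is reliable. Place protected sensors at $g$ and $o$, and let $u_1$ be the target.

No attack set separates $u_1$ from $t$, because of the path through $s,w,g$. So an attack set is robust if and only if (C1)--(C3) hold. Condition (C1) says that it contains $u_2$. Let $\cD$ be the set of removable nodes whose actuators it contains. Condition (C2) says that $\cD$ separates $s$ from both $r$ and $o$. The paths $v,w,g$ and $v,r,g$ show that the node $c$ in (C3) must be $g$ or its sensor. For either choice, (C3) says that $\cD$ separates $r$ from $o$.

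The robust attack sets are therefore exactly those consisting of $u_1$, $u_2$, and the actuators of a linear cut. In particular,
\begin{equation}\label{eq:reduction}
\delta_+(u_1)=2+\tau.
\end{equation}

\textit{Statement 2.} Compute an attack set of size $\delta_r(u_i)$, if this value is finite, by~\cite[Proposition~3]{source}. If $v$ is not driven by an actuator other than $u_i$, we are done by Theorem~\ref{thm:formula}.

Otherwise, for each $c$, test whether $\tau_c$ is finite by deleting all removable nodes of $\cG^c$. If it is, give these nodes weight $1$, and give the other non-terminals a weight equal to twice the number of nodes. The algorithm of Lemma~\ref{lem:berczi} then returns a linear cut of at most $\sqrt2\,\tau_c$ nodes, all removable. The proof of Theorem~\ref{thm:formula} turns it into a robust attack set of size at most $2+\sqrt2\,\tau_c$. By~\eqref{eq:formula}, the smallest set found has the required size. If no set is found, then $\delta_+(u_i)=+\infty$.

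\textit{Statement 3.} Suppose that the factor $\sqrt2-\varepsilon$ can be achieved. We remove the weights from Lemma~\ref{lem:berczi} by the usual scaling argument. Take a feasible weighted instance with $n$ nodes, weights $\omega_x$, and optimal value $\omega^*$. We may assume that $\omega^*>0$, since otherwise the nodes of weight zero form an optimal cut. Use Lemma~\ref{lem:berczi} to compute $W\in[\omega^*,2\omega^*]$. For a constant $M$ chosen below, put $L=nM/W$.

Replace each non-terminal $x$ by
\[
\lfloor L\min\{\omega_x,2W\}\rfloor+1
\]
removable copies, and replace each edge by all edges between the copies of its endpoints. A set of copies is a linear cut if and only if the nodes all of whose copies it contains form a linear cut of the original graph. Since $L\omega^*\ge nM/2$, the model in~\eqref{eq:reduction} built from this instance satisfies
\[
\delta_+(u_1)\le L\omega^*+n+2\le(1+6/M)L\omega^*.
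\]

For $M$ large enough in terms of $\varepsilon$, the assumed algorithm thus yields a linear cut with at most $(\sqrt2-\varepsilon/2)L\omega^*$ copies. This number is less than $2LW$, so the cut does not contain all copies of any node of weight above $2W$. Every other node $x$ has at least $L\omega_x$ copies. The nodes all of whose copies are removed therefore form a linear cut of weight at most $(\sqrt2-\varepsilon/2)\omega^*$. Under the Unique Games Conjecture, finding such a cut is NP--hard by Lemma~\ref{lem:berczi}. \done

\end{document}
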